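# Polynomial-Time Regression for Regional Mixtures of a Fixed Number of Separated Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression when linear scores divide the covariate space into unknown regions, with sharp or soft boundaries, and each region carries its own mixture of $K$ linear regressions. Every component has its own unknown error law. We take $K$ fixed, the covariates bounded, the coefficients bounded in $\ell_1$, and the errors to have $4K-2$ bounded moments. We prove that, under any covariate distribution, an iteration that clusters on fitted moments and regresses within clusters has no spurious stationary fit: a stationary fit is exact almost everywhere on the set where regions and components are separated. Separation includes linear independence of the regional mixing proportions, and spurious fits exist for every dependent, nonconstant choice of these proportions. The iteration takes polynomial time, and its separation-weighted risk is bounded by a power of $(\log d)/n$. For normal errors with unknown variances, under further separation, design and sparsity conditions, a polynomial-time refinement estimates $d_0$-sparse coefficients at the rate $(d_0\log d/n)^{1/2}$. It selects variables consistently when the nonzero coefficients dominate this rate.

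**Key words and phrases:** Heterogeneous data, mixture of experts, multicalibration, polynomial time, semialgebraic geometry, variable selection.

## 1. Introduction

Suppose that patients fall into three subtypes, the Voronoi cells of three unknown points in a space of many covariates. In the first subtype the response follows one linear law. In the second it follows that law or another, with equal probabilities. In the third it follows the second law or a third. One law has skewed errors and another has errors of large variance. Most covariates are discrete and dependent, and no labels are observed. We would like to predict the response and find the three laws.

Huang (2017) treated the case of one law per region by combining least squares with $k$-means. The consistency theory there concerns the global minimizer of a nonconvex criterion, which the algorithm need not find. Its limit is the minimizer of the population criterion, which is not shown to equal the generating coefficients. Table 3 of that paper reports an average slope of $-0.44$ where the true slope is $-1$. The paper ends by proposing the model with a mixture in each region, and leaves its theory and computation open.

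We address both questions, in a model that also contains softmax mixtures of linear experts. The procedure still alternates clustering with regression, but it clusters on *fitted conditional moments*, so an observation's own error never determines its cluster. For fixed $K$, bounded covariates, $\ell_1$-bounded coefficients and bounded error moments, we obtain the following results.

1. Under every covariate distribution, a fit that no within-cluster polynomial regression of a certain fixed degree can improve is correct almost everywhere on the set where the model is separated. The statement is quantitative and free of the dimension.
2. Separation requires the regional mixing proportions to be linearly independent. For every dependent, nonconstant choice, incorrect stationary fits exist at every degree.
3. The procedure runs in polynomial time, with separation-weighted risk at most a power of $(\log d)/n$. It is not given the design, the error laws, the number of regions, or whether the boundaries are sharp.
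4. With normal errors, known $K$, sufficiently sparse and distinct coefficients, and a nondegenerate design that rarely visits poorly separated points, the generating coefficients are estimated in polynomial time at the usual rate for one sparse regression.

Section 2 gives the model, the procedures and earlier work. Section 3 states the theorems, Section 4 applies them to examples, and Section 5 discusses their limits. Conditions and proofs are in Appendices A and B.

## 2. Method

### 2.1. Formulation

We observe $n$ independent copies of $(X,Y)$. The covariate has an arbitrary law $Q$ on $\mathcal X=\{1\}\times[-1,1]^{d-1}$, with $d\ge3$. The model is

$$
P(Y\in\cdot\mid X=x)=\sum_{m=1}^M p_m(x)\sum_{k=1}^K\pi_{mk}\,P(x^T\beta_k+\varepsilon_k\in\cdot). \tag{2.1}
$$

Row $m$ of the matrix $\pi$ holds the mixing proportions of region $m$. The law of $\varepsilon_k$ depends on $k$ but not on $x$. The gate $p$ is measurable and satisfies

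$$
p(x)\in\partial\Omega(\Gamma x).
$$

Here $\Gamma$ is an $M\times d$ matrix, and $\Omega:\mathbb R^M\to\mathbb R$ is a convex function whose subgradients are probability vectors. All these objects are unknown.

The *hard gate* $\Omega(g)=\max_m g_m$ assigns $x$ to the region of largest score. This includes Voronoi regions and gives the regional mixture model of Huang (2017, Section 6). The choice $\Omega(g)=B^{-1}\log\sum_m e^{Bg_m}$ with $\pi=I$ gives the mixture of experts of Jacobs et al. (1991).

Fix an integer $J\ge2K-1$, and put

$$
D=J+1,\qquad Z=(1,Y,\dots,Y^J)^T,\qquad h(x)=E(Z\mid X=x),\qquad r_n=\frac{\log d}{n}.
$$

Our first target is $h$, which determines the regression function and, for $J\ge2$, the conditional variance. We scale $Y$ as in Condition 1, so that $h(x)\in[-1,1]^D$. The norm $\|\cdot\|$ is Euclidean. For a polynomial map, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients.

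### 2.2. Separation

Three quantities describe how distinguishable the parts of the model are at a point.

*Regions.* Let $\gamma(x)$ be the largest $\gamma\in[0,1]$ such that

$$
\langle\Gamma x-g',\,p(x)-p'\rangle\ge\gamma\|p(x)-p'\|^2
\quad\text{for all }g'\in\mathbb R^M,\ p'\in\partial\Omega(g'). \tag{2.2}
$$

The value $\gamma=0$ always qualifies, by convexity. For the hard gate, suppose that score $m$ leads the others by $t$. The left side is then at least $t(1-p'_m)$, so $\gamma(x)\ge t/2$. For the softmax gate with $B\ge1$, the Hessian of $\Omega$ is at most $BI$, so $\gamma(x)\ge1/B$ everywhere.

*Proportions.* Let $\sigma(\pi)=\min_{\|b\|=1}\|\pi^Tb\|$.

*Components.* Let $\psi_k(t)=(E(t+\varepsilon_k)^j)_{j=0}^J$. For $t\in\mathbb R^K$, let $\Psi(t)$ have columns $\psi_k(t_k)$, and let $\dot\Psi(t)$ have columns $\psi_k'(t_k)$. Write $\delta(t)$ for the least singular value of the $D\times2K$ matrix $[\Psi(t),\dot\Psi(t)]$. Its positivity is a first-order moment version of the strong identifiability of Chen (1995).

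With $f(x)=(x^T\beta_1,\dots,x^T\beta_K)$, the *separation* at $x$ is

$$
s(x)=\min\{\gamma(x),\ \sigma(\pi),\ \delta(f(x))\}.
$$

Section 4 gives lower bounds on $s$.

### 2.3. Computational algorithm

Let $L=L(J)$ be the degree supplied by Theorem 1. Let $\mathcal M$ be the set of monomials in $x_2,\dots,x_d$ of degree at most $L$, so that $|\mathcal M|\le d^L$. Assume $r_n\le1$, and put

$$
T=\lfloor r_n^{-1/(2D+4)}\rfloor,\qquad \mathcal V=(T^{-2}\mathbb Z\cap[-1,1])^D.
$$

**Step 1.** Split the sample into $T^2$ blocks of size $\lfloor n/T^2\rfloor$. Start with $t=0$ and the fit $v_0\equiv0$.

**Step 2.** Take an unused block and cluster its observations by the value of $v_t(X)\in\mathcal V$.

**Step 3.** For each $z\in\mathcal V$, choose $j\in\{0,\dots,J\}$, $\phi\in\mathcal M$ and a sign $\varsigma$ to maximize the block average of
$$\varsigma\,1\{v_t(X)=z\}\,\phi(X)(Y^j-z_j).$$
Empty clusters use a fixed default choice. On $\{v_t=z\}$, define $v_{t+1}(x)$ by adding $\varsigma\phi(x)/T$ to coordinate $j$ of $z$ and taking the nearest point of $\mathcal V$.

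**Step 4.** Repeat Steps 2 and 3 until the blocks are exhausted, and return $\hat h=T^{-2}\sum_{t=0}^{T^2-1}v_t$.

Step 3 is one step of forward stagewise regression in each cluster. To predict at a new point, one passes it through the stored updates.

### 2.4. Estimation of the coefficients

For this part only, let $\varepsilon_k\sim N(0,\tau_k)$ and let $K$ be known. Let $d_0$ be a known bound on the number of nonzero entries of each $\beta_k$. Write $\psi(t,\tau)$ for the vector of moments of orders $0,\dots,J$ of $N(t,\tau)$, which is a polynomial map. Let $U$ be the uniform law on $\mathcal X$. Split the sample into a fixed number of equal parts.

**Step A.** Compute $\hat h$ from the first part. For each $x$ in the second part, find a law $\hat G_x$ on $[-1,1]\times[0,1]$ with at most $K$ atoms that minimizes $\|\int\psi\,dG-\hat h(x)\|$. The search is over a $1/n$-net of atoms and weights.

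**Step B.** Minimize the average of $\int P(X,t)^2d\hat G_X$ over the second part. Here $P$ ranges over polynomials in $(x_2,\dots,x_d,t)$ of total degree $K$, with coefficient one on $t^K$ and $\|P\|_1\le2^K$. Call the solution of this convex program $\hat P$.

**Step C.** Draw $x^\circ\sim U$, and let $\hat t_1,\dots,\hat t_K$ be the roots of $\hat P(x^\circ,\cdot)$. For the slopes of $\hat\beta_k$, keep the $d_0$ entries of largest magnitude in $-\nabla_x\hat P/\partial_t\hat P$, evaluated at $(x^\circ,\hat t_k)$. Choose the intercept so that $x^{\circ T}\hat\beta_k=\hat t_k$. With $\ell_k(x,t)=\prod_{j\ne k}(t-x^T\hat\beta_j)$, let $\hat\tau_k$ be the ratio of the averages of $\int\tau\ell_k^2\,d\hat G_X$ and $\int\ell_k^2\,d\hat G_X$.

**Step D.** Let $S(x)$ have the $3K$ columns $\psi,\partial_t\psi,\partial_\tau\psi$ evaluated at $(x^T\hat\beta_k,\hat\tau_k)$, $k\le K$. Denote the corresponding entries of $\operatorname{adj}(S^TS)S^TZ$ by $V_k^0,V_k^1,V_k^2$. With bars denoting averages over an unused part, replace $\hat\tau_k$ by $\hat\tau_k+\overline{V_k^2}/\overline{V_k^0}$. Replace $\hat\beta_k$ by a solution of the linear program

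$$
\min_{\|b\|_1\le1}\ \|b\|_1+\Lambda\Big\|\overline{V_k^1X}-\overline{V_k^0XX^T}\,(b-\hat\beta_k)\Big\|_\infty. \tag{2.3}
$$

Here $\Lambda$ is a constant multiple of $d_0$. Step D is repeated a fixed number of times. If any operation is undefined, the output is zero.

### 2.5. Related work

Khalili and Chen (2007) and Städler, Bühlmann and van de Geer (2010) study penalized mixtures of regressions with constant proportions. They do not give polynomial-time guarantees.

Existing efficient methods restrict the design or the regions. Makkuva et al. (2019) learn mixtures of possibly nonlinear experts with normal covariates, a common normal error, and gates orthogonal to the regressors. Candocia, Varma and Davenport (2026) take one normal covariate cluster per component. Cao, Qi and Wang (2026) obtain time polynomial also in $K$, for normal covariates, a common normal error and no gate. Diakonikolas, Li and Voloshinov (2020) treat rectangles in a fixed number of known coordinates. Block, Simchowitz and Tedrake (2023) allow general linear scores and smoothed designs, but assume an oracle for the nonconvex fit.

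The iteration in Section 2.3 is a form of multicalibration boosting. Its descent analysis follows Hébert-Johnson et al. (2018) and Globus-Harris et al. (2023). The latter show that such iterations reach the regression function under a weak learning condition. Kalai (2004) proved a condition of this kind for monotone single-index models. Our main contribution is to prove one for (2.1), with a degree that depends on neither the accuracy nor the design.

Polynomials that certify discontinuous functions appear in Henrion, Korda and Lasserre (2023). Steps B and C use the decoupling polynomial of Vidal et al. (2003), which Hojjatinia, Lagoa and Dabbene (2020) corrected for a common noise law. Program (2.3) is in the spirit of the self-tuned Dantzig selector of Gautier and Tsybakov (2013).

## 3. Theoretical Properties

### 3.1. Stationary fits

For a measurable fit $v:\mathcal X\to[-1,1]^D$ with finitely many values, let

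$$
\Delta(v)=\sum_z\ \max_{j,\ \phi\in\mathcal M}\big|E[1\{v(X)=z\}\,\phi(X)(Y^j-z_j)]\big|.
$$

Call $v$ *stationary* if $\Delta(v)=0$. This means that no polynomial regression of degree $L$ within its clusters can improve it.

**Theorem 1.** *There are positive constants $L,a,\theta,C$, depending only on $J$, with the following property. For every model (2.1) with $2K-1\le J$ that satisfies the scale bounds of Condition 1, every law $Q$ on $\mathcal X$, and every finite-valued fit $v$,*

$$
\int s^a\|v-h\|^2\,dQ\le C\,\Delta(v)^\theta.
$$

*In particular, a stationary fit equals $h$ at $Q$-almost every point where $s>0$.*

The obstacle is that the gate may be discontinuous, so that approximating it takes polynomials of unbounded degree. The proof avoids this as follows. Within a cluster, polynomial tests force the fitted value close to a linear combination of the regional moment vectors at $x$. We show that the coefficients of this combination, as $x$ varies over separated points, stay in a bounded number of very small balls. On such a set, interpolation of bounded degree can replace approximation.

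The rank requirement in $s$ cannot be dropped for any nonconstant $\pi$.

**Theorem 2.** *Let the rows of $\pi$ be linearly dependent and not all equal. Take the hard gate, and any components with zero slopes that satisfy Condition 1 and have $\delta>0$. There is $c>0$ such that, for every degree $L$, one can find $\Gamma$ satisfying Condition 1, a finitely supported $Q$, and a constant stationary fit $z$ with*
$$\gamma(x)>0\quad\text{and}\quad\|h(x)-z\|\ge c$$
*throughout the support of $Q$.*

This is an obstruction to the method, and we do not claim it as a computational lower bound. Diakonikolas et al. (2025) give statistical query lower bounds for certain singular matrices in the related classification problem.

### 3.2. Prediction consistency

**Theorem 3.** *Suppose that $2K-1\le J$, that Condition 1 holds, and that $r_n\le1$. For fixed $J$, the algorithm of Section 2.3 uses $O(nd^L+n^2)$ arithmetic operations. There are $C,\theta'>0$, depending only on $J$, such that for every $Q$,*

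$$
E\int s^a\|\hat h-h\|^2\,dQ\le C\,r_n^{\theta'}.
$$

*Consequently, for every $t>0$,*

$$
E\int\|\hat h-h\|^2\,dQ\le4D\,Q\{s\le t\}+Ct^{-a}r_n^{\theta'}. \tag{3.1}
$$

A fixed model is therefore estimated consistently whenever $s>0$ almost surely. Under the tail bound on $s$ in Condition 2, the unweighted risk is at most a constant times a power of $r_n$. Accuracy $\epsilon$ then needs $\operatorname{poly}(1/\epsilon)\log d$ observations.

### 3.3. Estimation and selection consistency

**Theorem 4.** *Consider a sequence of models with $r_n\to0$. Suppose that Conditions 1–4 hold with fixed $K,J,A,\alpha$: bounded scale, a tail bound on the separation, normal errors with distinct regression lines, and a nondegenerate design. There is $\theta''>0$, depending only on these constants, such that if $1\le d_0\le r_n^{-\theta''}$, then Steps A–D take polynomial time and, after relabeling,*

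$$
\max_k\|\hat\beta_k-\beta_k\|=O_P\Big(\sqrt{\frac{d_0\log d}{n}}\Big).
$$

*The ratio $\Lambda/d_0$ and the number of repetitions depend only on $K,J,A,\alpha$. Suppose further that $z_n/\sqrt{d_0r_n}\to\infty$ and that every nonzero coefficient has magnitude at least $2z_n$. Then thresholding at $z_n$ recovers all $K$ supports with probability tending to one.*

Up to replacing $\log d$ by $\log(d/d_0)$, this is the minimax rate for a single sparse regression (Raskutti, Wainwright and Yu (2011)). The gate is never estimated.

## 4. Examples

We take $K\ge2$ and assume Condition 1.

### 4.1. Scenario I: sharp regions and arbitrary errors

Let $W(t)$ be the determinant of the first $2K$ rows of $[\Psi,\dot\Psi]$. The entries are bounded on $[-1,1]^K$, so $\delta\ge c|W|$ there. Row $j$ has leading terms $t_k^j$ and $jt_k^{j-1}$. The confluent Vandermonde formula therefore gives, for all error laws,

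$$
W(t)=\pm\prod_{j<k}(t_j-t_k)^4+\text{terms of lower total degree}.
$$

Suppose that $(X_2,\dots,X_d)$ has a density, the slope vectors are distinct, the rows of $\Gamma$ are distinct, and $\sigma(\pi)>0$. Then $W(f(x))$ is a nonzero polynomial. Hence $s>0$ almost surely for the hard gate, and $\hat h$ is consistent.

One continuous direction gives a rate that is uniform in $d$. Let $X=X'+\xi e$ for a fixed vector $e$, where $\xi$ has conditional density at most $A$ given $X'$. Suppose that $\sigma(\pi)$ and all the contrasts $|e^T(\beta_j-\beta_k)|$ and $|(\Gamma_l-\Gamma_m)e|$ are at least $1/A$.

Then $W(f(X))$ is a polynomial in $\xi$ of degree $k_0=2K(K-1)$, whose leading coefficient has magnitude at least $A^{-k_0}$. If $|W|\le t$, then $\xi$ lies within $At^{1/k_0}$ of a root. Each score contrast has density at most $A^2$. So Condition 2 holds with $\alpha=1/k_0$ and a constant depending only on $A$ and $J$. The law of $X'$ is otherwise unrestricted.

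### 4.2. Scenario II: softmax experts

Take $\pi=I$, the softmax gate with $1\le B\le A$, and $J\ge12K^2$. Let the errors be normal, with variances differing pairwise by at least $1/A$. Lemma 4 gives $s\ge cA^{-C}$ at every point. Thus, for every law $Q$ on $\mathcal X$,

$$
E\int\|\hat h-h\|^2dQ\le CA^Cr_n^{\theta'}.
$$

### 4.3. The degree must grow with $K$

Take $Q=U$ and $R=\sum_{j=2}^{K+1}(X_j+1)/2$. Let $Y$ be a small multiple of the fractional part of $R$, plus independent noise. This is (2.1) with $K$ parallel slabs and $\pi=I$. With a common error law, row operations remove the lower terms of $W$, so $s>0$ almost surely. The response is independent of any $K-1$ covariates. The incorrect constant fit $EZ$ is therefore stationary whenever $L<K$.

## 5. Conclusion

Regional mixtures with a fixed number of separated components can be fitted in polynomial time without a model for the covariates, the form of the monotone gate, or the errors. Under the conditions of Theorem 4, unknown heterogeneity does not change the rate at which sparse coefficients can be estimated efficiently.

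The results have limits. The degree $L$ and the exponents come from real algebraic geometry, and we have no useful numerical values for them. The prediction rate is presumably far from optimal, and we make no claim about practical performance. The procedures estimate conditional moments and coefficients, but do not return explicit region boundaries. We have also not extended Theorem 4 to unknown error laws.

## Appendix A: Regularity Conditions

Let $A\ge1$ and $\alpha>0$ be constants, and put $w(x)=\pi^Tp(x)$.

**Condition 1.** Every row of $\Gamma$ has $\ell_1$ norm at most one, and $\|\beta_k\|_1+(E\varepsilon_k^{2J})^{1/(2J)}\le1$ for every $k$.

**Condition 2.** $Q\{s\le t\}\le At^\alpha$ for all $t>0$.

**Condition 3.** The errors are $\varepsilon_k\sim N(0,\tau_k)$, and $J\ge12K^2$. Each $\beta_k$ has at most $d_0$ nonzero entries, and $\|\beta_j-\beta_k\|\ge1/A$ for $j\ne k$.

**Condition 4.** For each $k$ and each polynomial $q$ of degree at most $K$,

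$$
\int_{\{s\ge1/A\}}w_k\,q^2\,dQ\ge A^{-1}\int q^2\,dU.
$$

Condition 1 is a choice of units, given bounds on the coefficients and error moments. The scale of $\Gamma$ can be absorbed into $\Omega$. The condition implies $E(Y^{2j}\mid X)\le1$ for $j\le J$.

Condition 4 is a Gram condition for each component. Carbery and Wright (2001) show that, for a nonzero polynomial $q$ of degree at most $k$, with an absolute constant $C$,

$$
U\{|q|\le t\|q\|_{L^2(U)}\}\le Ck\,t^{1/k}. \tag{A.1}
$$

Hence Condition 4 holds, with $A$ independent of $d$, if $Q\ge U/A'$ and $\int_{\{s\ge1/A'\}}w_k\,dU\ge1/A'$ for all $k$ and a constant $A'$.

## Appendix B: Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $J$ and may change between occurrences.

### B.1. Three lemmas

Theorem 1 is trivial if $\sigma(\pi)=0$, so assume $\sigma(\pi)>0$. Then $M\le K$. Fix $z\in[-1,1]^D$. For $t\in[-1,1]^K$, put

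$$
H=\Psi(t)\pi^T,\qquad G=[\Psi(t),\dot\Psi(t)],\qquad \omega=c_0\det(H^TH)\det(G^TG).
$$

The entries of $H$ and $G$ are polynomials in $t$ of bounded degree with bounded coefficients. Choose $c_0=c_0(J)$ so that $\omega\le1$. Where $\omega>0$, define

$$
H^+=(H^TH)^{-1}H^T,\qquad\lambda=H^+z,\qquad\rho=z-H\lambda.
$$

By the adjugate formula, $\omega H^+$, $\omega\lambda$ and $\omega\rho$ are polynomials of bounded degree with bounded coefficients. The least singular value of $H$ lies between $\delta\sigma(\pi)$ and $C\sigma(\pi)$. Therefore

$$
\|\lambda\|\le C/\omega,\qquad \omega\le C\min\{\delta,\sigma(\pi)\},\qquad \omega(f(x))\ge c\,s(x)^{8K}. \tag{B.1}
$$

We use the following consequence of definable choice and $C^1$ cell decomposition (van den Dries (1998), Chapters 3, 6 and 7).

*Selection theorem.* Let $\mathcal S\subset\mathbb R^i\times\mathbb R\times\mathbb R^j$ be semialgebraic. There is $N_0$ such that, for each $\vartheta\in\mathbb R^i$, the set $\{\ell:(\vartheta,\ell,y)\in\mathcal S\text{ for some }y\}$ is a union of at most $N_0$ points and open intervals. On each interval, $y$ can be chosen as a $C^1$ function of $\ell$ with monotone coordinates.

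**Lemma 1.** *There is $N=N(J)$ such that, for all $\kappa,\eta\in(0,1]$, the set*

$$
\mathcal E=\{\lambda(t):t\in[-1,1]^K,\ \omega(t)\ge\kappa,\ \|\rho(t)\|\le\eta\}
$$

*is covered by at most $N$ balls of radius $C\eta/\kappa^2$ with centers in $\mathcal E$.*

*Proof.* Fix a coordinate $m$. Apply the selection theorem with $\ell=\lambda_m(t)$ and $y=(t,\rho(t))$, under the constraints defining $\mathcal E$. The parameter $\vartheta$ consists of $z,\pi,\kappa,\eta$ and the first $J$ moments of the errors. Thus $N_0$ depends only on $J$.

On one of the resulting intervals $I$, put $w=\pi^T\lambda$ and differentiate $z=\Psi(t)w+\rho$ with respect to $\ell$:

$$
-\rho'=\Psi w'+\dot\Psi\,(w_kt_k')_{k\le K}.
$$

Since $\lambda_m'=1$, (B.1) gives

$$
\|\rho'\|\ge\delta\|w'\|\ge\delta\,\sigma(\pi)\|\lambda'\|\ge c\kappa^2.
$$

Each coordinate of $\rho$ is monotone and bounded by $\eta$ in magnitude, so $\int_I\|\rho'\|\le2D\eta$. Hence $I$ has length at most $C\eta/\kappa^2$.

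Doing this for every $m$ covers $\mathcal E$ by at most $N_0^M$ boxes with sides of that length. Choose a point of $\mathcal E$ in each box that meets it. ∎

The next lemma uses a Newton-type interpolation related to that of Kergin (1980). The nodes may be arbitrarily close together.

**Lemma 2.** *Let $F:\mathbb R^M\to\mathbb R$ be 1-Lipschitz with $|F(0)|\le1$, and let $R\ge1$ and $\xi\in(0,1]$. Given $N$ points in the ball of radius $R$ about the origin, there is a polynomial $q$ of degree less than $N$ such that $|q-F|\le\xi$ at these points and $\|q\|_1\le C_{M,N}(R/\xi)^N$.*

*Proof.* Suppose first that $\tilde F$ is smooth, and that its partial derivatives of orders $0,\dots,N-1$ are bounded by $B$ on the ball. We claim that it has an exact interpolant of degree less than $N$ and norm at most $B(3MR)^{N-1}$.

This is clear for $N=1$. In general, let $y^\circ$ be the first node and write

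$$
\tilde F(y)=\tilde F(y^\circ)+\sum_m(y_m-y_m^\circ)F_m(y),\qquad
F_m(y)=\int_0^1\partial_m\tilde F(y^\circ+u(y-y^\circ))\,du.
$$

The derivatives of $F_m$ up to order $N-2$ are bounded by $B$. Replace each $F_m$ by its interpolant at the other $N-1$ nodes. The result interpolates $\tilde F$, and its norm is at most $B+2MRB(3MR)^{N-2}\le B(3MR)^{N-1}$.

Now take $\tilde F$ to be the convolution of $F$ with a smooth probability kernel scaled to radius $\xi$. Then $|\tilde F-F|\le\xi$, and we may take $B=C_{M,N}R\xi^{-N}$. ∎

The third lemma uses the resolvent of Minty (1962).

**Lemma 3.** *For $0<\nu\le1/2$ there is $b:\mathbb R^M\to\mathbb R^M$ such that $\nu b$ is 1-Lipschitz, $\|\nu b(0)\|\le1$, and, for all $x\in\mathcal X$ and $y\in\mathbb R^M$,*

$$
\langle\Gamma x-b(y),\,p(x)-y\rangle\ge\tfrac12\gamma(x)\|p(x)-y\|^2-\tfrac12M\nu.
$$

*Proof.* Let $b(y)$ minimize $\Omega(b)+\nu\|b\|^2/2-\langle y,b\rangle$. Then $p_y=y-\nu b(y)$ belongs to $\partial\Omega(b(y))$. Monotonicity of $\partial\Omega$ gives

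$$
\langle b(y)-b(y'),\,y-y'\rangle\ge\nu\|b(y)-b(y')\|^2,
$$

which proves the Lipschitz bound. Also $\|\nu b(0)\|=\|p_0\|\le1$.

Write $g=\Gamma x$, $p=p(x)$ and $b=b(y)$. By (2.2),

$$
\begin{aligned}
\langle g-b,p-y\rangle&=\langle g-b,p-p_y\rangle+\nu\|b\|^2-\nu\langle g,b\rangle\\
&\ge\gamma\|p-p_y\|^2+\frac{\|y-p_y\|^2}{2\nu}-\frac{\nu\|g\|^2}{2}.
\end{aligned}
$$

The claim follows because $1/(2\nu)\ge\gamma$ and $\|g\|^2\le M$. ∎

### B.2. Proof of Theorem 1

We show that, for each $z\in[-1,1]^D$ and $\nu\in(0,1]$, there is a polynomial map $u_z$ of degree at most $L(J)$ such that

$$
\|u_z\|_1\le C\nu^{-C},\qquad
\langle u_z(x),h(x)-z\rangle\ge s(x)^a\|h(x)-z\|^2-\nu\quad(x\in\mathcal X). \tag{B.2}
$$

It suffices to treat $\nu$ below a small constant. Put $\kappa=\nu^{2N+2}$ and $\eta=\kappa^{2N+4}$. Take $\mathcal E$ from Lemma 1 and $b$ from Lemma 3. By (B.1), $\mathcal E$ lies in the ball of radius $R=C/\kappa$.

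Apply Lemma 2 to the coordinates of $\nu b$, with $\xi=\nu^2$ and the centers from Lemma 1, and divide by $\nu$. This gives a polynomial map $q$ of degree less than $N$ that is within $C\nu$ of $b$ at the centers, with

$$
\|q\|_1\le C\kappa^{-N}\nu^{-2N-1}\le C\kappa^{-N-1}.
$$

If $\mathcal E$ is empty, take $q=0$. On the ball of radius $R$, both $q$ and $b$ have Lipschitz constant at most $C\kappa^{-2N-1}$. The covering radius is $C\kappa^{2N+2}$. Therefore

$$
\|q-b\|\le C\nu\quad\text{on }\mathcal E. \tag{B.3}
$$

Define

$$
u=\omega^{2N+2}(H^+)^T\{g-q(\lambda)\}-\kappa^{-5N-12}\omega^2\rho.
$$

Since $\omega H^+$, $\omega^{N-1}q(\lambda)$ and $\omega\rho$ are polynomials, $u$ is a polynomial in $(t,g)$ that vanishes where $\omega=0$. Its degree is bounded in terms of $J$, and its norm is at most $C\kappa^{-5N-12}$. Substitute $t=f(x)$ and $g=\Gamma x$. By Condition 1, this increases neither the degree nor the norm.

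We have $h=Hp$ and $H^T\rho=0$. Thus, where $\omega>0$, $\langle u,h-z\rangle=I_1+I_2$ with

$$
I_1=\omega^{2N+2}\langle g-q(\lambda),p-\lambda\rangle,\qquad
I_2=\kappa^{-5N-12}\omega^2\|\rho\|^2.
$$

By (B.1), $|I_1|\le C\kappa^{-N-1}\omega^{N+2}$. We claim that

$$
\langle u,h-z\rangle\ge c\,\gamma\,\omega^{2N+2}\|h-z\|^2-C\nu. \tag{B.4}
$$

Note that $\|h-z\|^2\le4D$. There are three cases.

*Case 1: $\omega<\kappa$.* The left side of (B.4) is at least $-C\kappa$, and the first term on the right is at most $C\kappa$. Since $\kappa\le\nu$, the claim holds.

*Case 2: $\omega\ge\kappa$ and $\|\rho\|>\eta$.* Here $I_1+I_2\ge\kappa^{-N-2}-C\kappa^{-N-1}\ge1$ for small $\nu$. This suffices when $c\le1/(4D)$.

*Case 3: $\omega\ge\kappa$ and $\|\rho\|\le\eta$.* Now $\lambda\in\mathcal E$. Lemma 3, (B.3) and the bound $\omega\|p-\lambda\|\le C$ give

$$
I_1\ge\tfrac12\gamma\,\omega^{2N+2}\|p-\lambda\|^2-C\nu.
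$$

Also $I_2\ge\gamma\,\omega^{2N+2}\|\rho\|^2$. The claim follows from $\|h-z\|^2\le C\|p-\lambda\|^2+\|\rho\|^2$.

By (B.1), $\gamma\,\omega^{2N+2}\ge cs^a$ with $a=1+8J(2N+2)$. Rescaling $u$ and $\nu$ by constants proves (B.2).

Integrate (B.2) over $\{v=z\}$, use $E(Z\mid X)=h(X)$, and sum over $z$. For a constant $C_1$, this gives

$$
\int s^a\|v-h\|^2dQ\le\nu+C_1\nu^{-C_1}\Delta(v).
$$

If $0<\Delta(v)\le1$, take $\nu=\Delta(v)^{1/(C_1+1)}$. If $\Delta(v)=0$, let $\nu\downarrow0$. If $\Delta(v)>1$, use the bound $4D$. The theorem follows with $\theta=1/(C_1+1)$. ∎

### B.3. Proof of Theorem 2

The argument is a sign obstruction in the tradition of Minsky and Papert (1969). The regional moment vectors $h_m$ are constant in $x$. Since $\Psi$ is injective, distinct rows of $\pi$ give distinct $h_m$.

Choose $\zeta\ne0$ with $\pi^T\zeta=0$. Then $\sum_m\zeta_m=0$ and $\sum_m\zeta_mh_m=0$. Let $I$ be the support of $\zeta$, enlarged by one index if necessary so that the $h_m$, $m\in I$, are not all equal.

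Choose a positive probability vector $\mu$ on $I$ such that the ratios $r_m=\zeta_m/\mu_m$ are distinct and $z=\sum_m\mu_mh_m$ differs from every $h_m$, $m\in I$. Only finitely many proper affine subsets of the simplex are excluded. Relabel so that $I=\{1,\dots,m_0\}$ and $r_1<\dots<r_{m_0}$. Put $c=\min_{m\in I}\|h_m-z\|$.

For $y\in(\mathbb R\setminus\{0\})^{m_0-1}$, let $m(y)$ be the index of the first positive coordinate, or $m_0$ if there is none. Let $\Phi(y)$ list the monomials of degree at most $L$. We claim that

$$
0\in\operatorname{conv}\{(h_{m(y)}-z)\otimes\Phi(y)\}. \tag{B.5}
$$

Suppose not. Proper separation gives a polynomial map $u$ of degree at most $L$ such that the polynomials $u_m=\langle u,h_m-z\rangle$ are not all zero, and $u_m\ge0$ on $\{m(y)=m\}$. They satisfy $\sum\mu_mu_m=\sum\mu_mr_mu_m=0$.

Let $y^e$ be the lexicographically largest monomial occurring in any $u_m$, and let $b_m$ be its coefficient in $u_m$. For a sign vector $\varsigma$, set $y_i=\varsigma_iR^{(L+1)^{m_0-1-i}}$ and let $R\to\infty$. This shows that

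$$
b_m\varsigma^e\ge0\quad\text{whenever }m(\varsigma)=m.
$$

Let $l$ be the first index with $b_l\ne0$. The signs $\varsigma_i$, $i>l$, are free when $m(\varsigma)=l$, so $e_i$ is even for $i>l$. When $m(\varsigma)>l$, the first $l$ signs are negative. Hence all $b_m$ with $m>l$ have the same weak sign.

The identity $\sum_{m>l}\mu_m(r_m-r_l)b_m=0$ forces these $b_m$ to vanish. Then $\sum\mu_mb_m=0$ forces $b_l=0$, a contradiction. This proves (B.5).

Take a finite convex combination representing zero in (B.5). Scaling its points into the cube preserves the equations. Let $Q$ be the resulting law of $(1,y)$, padded with zero coordinates if needed. The constant fit $z$ is then stationary.

It remains to realize $m(y)$ by a hard gate. Let $\xi$ be the least $|y_i|$ on the support. Give region $m<m_0$ the score $(\xi/2)^my_m$, region $m_0$ the score $0$, and every other region the score $-1$. On the support, the unique largest score is that of region $m(y)$. ∎

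### B.4. Proof of Theorem 3

Symmetrization and Hoeffding's lemma give the standard bound

$$
E\|\bar\xi-E\xi\|_\infty\le\{8\log(2k)\,E\|\xi\|_\infty^2/n'\}^{1/2} \tag{B.6}
$$

for the mean $\bar\xi$ of $n'$ independent copies of a vector $\xi\in\mathbb R^k$.

In Step 3, taking the nearest grid point amounts to clipping one coordinate to $[-1,1]$ and then moving it by at most $1/(2T^2)$. Clipping does not increase the distance to $h(x)$. Thus, on $\{v_t=z\}$,

$$
\|v_{t+1}-h\|^2\le\|v_t-h\|^2-\frac2T\,\varsigma\phi\,(h_j-z_j)+\frac3{T^2}.
$$

For each $z$, take the largest absolute error among the block averages in Step 3, and let $e_t$ be the sum of these errors over $z$. Integration gives

$$
\int\|v_{t+1}-h\|^2dQ\le\int\|v_t-h\|^2dQ-\frac2T\{\Delta(v_t)-2e_t\}+\frac3{T^2}.
$$

The block is independent of $v_t$, and $E\|Z-v_t(X)\|^2\le4D$. By (B.6) and the Cauchy–Schwarz inequality over clusters,

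$$
Ee_t\le C(|\mathcal V|\,T^2r_n)^{1/2}\le CT^{D+1}r_n^{1/2}\le C/T.
$$

The initial risk is at most $D$. Summing over the $T^2$ rounds yields $T^{-2}\sum_tE\Delta(v_t)\le C/T$. Convexity of the squared norm, Theorem 1 and Jensen's inequality now give

$$
E\int s^a\|\hat h-h\|^2dQ\le CT^{-\theta}\le Cr_n^{\theta/(2D+4)}.
$$

Splitting the unweighted integral at $s=t$ proves (3.1).

Each observation passes through at most $T^2\le n$ stored updates and contributes to at most $Dd^L$ averages. The tables have $T^2|\mathcal V|=O(n)$ entries. This gives the operation count. ∎

### B.5. Normal components

For a law $G$ on $[-1,1]\times[0,1]$, put $\mu(G)=(\int t^i\tau^jdG)_{i\le2K,\,j\le1}$.

**Lemma 4.** *Let the errors be normal and $J\ge12K^2$. For points $(t_k,\tau_k)\in[-1,1]\times[0,1]$, form $\delta$ as in Section 2.2 and $S$ as in Step D. Then*

$$
\delta\ge c\min_{j<k}(|t_j-t_k|+|\tau_j-\tau_k|)^C,\qquad \det(S^TS)\ge c\,\delta^C,
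$$

*where the minimum is read as one if $K=1$. For laws $G,G'$ with at most $K$ atoms,*

$$
\|\mu(G)-\mu(G')\|\le C\Big\|\int\psi\,d(G-G')\Big\|^c.
$$

*Proof.* Consider $l\le3K$ functions $y^ie^{ty+\tau y^2/2}$ with $i\le2$ and distinct triples $(i,t,\tau)$. Their growth as $y\to+\infty$ shows that they are linearly independent. They are analytic, so their Wronskian is not identically zero. It is an exponential times a polynomial of degree at most $2l+l(l-1)/2$.

If a nontrivial combination vanished to order $J+1$ at zero, the Wronskian would vanish there to order at least $J+2-l$. This exceeds the degree bound. So the vectors of derivatives of orders $0,\dots,J$ at zero are linearly independent.

For $i=0,1,2$, these vectors are $\psi,\partial_t\psi,2\partial_\tau\psi$. Hence $S$ has full column rank when the points are distinct, while $\delta=0$ when two coincide. Also, $\int\psi\,dG$ determines $G$ among laws with at most $K$ atoms.

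All three bounds now follow from the Łojasiewicz inequality (Bochnak, Coste and Roy (1998), Corollary 2.6.7). It states that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2=0$ implies $F_1=0$, then $|F_1|^k\le C|F_2|$ for some positive integer $k$ and constant $C$. ∎

### B.6. Proof of Theorem 4

Constants may now depend on $K,J,A,\alpha$. Write $f_k(x)=x^T\beta_k$, and let $G_x$ put mass $w_k(x)$ at $(f_k(x),\tau_k)$.

*Steps A and B.* By construction,

$$
\Big\|\int\psi\,d(\hat G_x-G_x)\Big\|\le2\|\hat h(x)-h(x)\|+C/n.
$$

Combine (3.1), Condition 2 and Lemma 4. The average of $\|\mu(\hat G_X)-\mu(G_X)\|$ over the second part is then $O_P(e_n^2)$, where $e_n=r_n^{c_1}$ for some $0<c_1\le1/4$.

By (B.6) and $\|P\|_1\le2^K$, the criterion in Step B is uniformly within $O_P(e_n^2)$ of

$$
\sum_k\int w_k(x)\,P(x,f_k(x))^2\,dQ.
$$

This expression vanishes at the feasible polynomial $P_*=\prod_k\{t-f_k(x)\}$. Put $q_k(x)=\hat P(x,f_k(x))$. Condition 4 gives $\|q_k\|_{L^2(U)}=O_P(e_n)$.

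*Step C.* Polynomials of degree at most $K$ satisfy $\int\|\nabla q\|^2dU\le C\int q^2dU$, with $C$ independent of $d$. To see this, expand in products of Legendre polynomials. Differentiation in $x_j$ is a bounded operator that annihilates the terms not involving $x_j$, and each term involves at most $K$ variables. Consequently,

$$
|q_k(x^\circ)|+\|\nabla q_k(x^\circ)\|=O_P(e_n).
$$

By (A.1) and Condition 3, $|f_j(x^\circ)-f_k(x^\circ)|^{-1}=O_P(1)$ for $j\ne k$. The polynomial $(\hat P-P_*)(x^\circ,\cdot)$ has degree less than $K$ and is $O_P(e_n)$ at these $K$ nodes. By Lagrange interpolation, its coefficients are $O_P(e_n)$.

It follows that, with probability tending to one, the roots in Step C are real and simple. After relabeling, $\hat t_k=f_k(x^\circ)+O_P(e_n)$, and $1/\partial_t\hat P=O_P(1)$ at both of these arguments.

Let $b_k$ be the slope vector of $f_k$. The chain rule gives

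$$
\nabla q_k(x^\circ)=(\nabla_x\hat P+b_k\,\partial_t\hat P)(x^\circ,f_k(x^\circ)).
$$

The bound on $\|\hat P\|_1$ makes $\nabla_x\hat P$ and $\partial_t\hat P$ bounded and Lipschitz in $t\in[-2,2]$, uniformly in $d$. So the ratio in Step C is within $O_P(e_n)$ of $b_k$ in Euclidean norm. Keeping its $d_0$ largest entries at most doubles this error. Including the intercept, we obtain $\|\hat\beta_k-\beta_k\|_1=O_P(\sqrt{d_0}\,e_n)$.

With the true $G_x$ and $\beta_j$ in place of their estimates, the ratio defining $\hat\tau_k$ equals $\tau_k$. Its denominator is then the average of $w_k\prod_{j\ne k}(f_k-f_j)^2$, whose mean is at least $c$ by Condition 4 and (A.1). Hence

$$
\epsilon:=\max_k\big(\|\hat\beta_k-\beta_k\|_1+|\hat\tau_k-\tau_k|\big)=O_P(\sqrt{d_0}\,e_n).
$$

Take $\theta''=c_1/3$. Then $d_0\epsilon=O_P(r_n^{c_1/2})$ and $d_0^2r_n^{1/2}\to0$.

*Step D.* Condition on the current estimates, with $\epsilon$ small, and put $W(x)=\det(S^TS)$. Expand $h(x)=\sum_kw_k(x)\psi(f_k(x),\tau_k)$ to first order about these estimates. Uniformly in $x$,

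$$
E\{(V_k^0,V_k^1,V_k^2)\mid X=x\}
=W(x)w_k(x)\big(1,\ x^T(\beta_k-\hat\beta_k),\ \tau_k-\hat\tau_k\big)+O(\epsilon^2). \tag{B.7}
$$

By Lemma 4, $W\ge c$ on $\{s\ge1/A\}$ once $\epsilon$ is small. By Condition 4, the matrix $\Sigma_k=E(Ww_kXX^T)$ therefore has least eigenvalue at least a constant $c_2>0$. Set $\Lambda=4d_0/c_2$.

By (B.6) and (B.7), there is $\zeta=O_P(\epsilon^2+r_n^{1/2})$ with two properties. The new $\hat\tau_k$ is within $\zeta$ of $\tau_k$. Also, uniformly over $\|b\|_1\le1$, the vector inside the maximum norm in (2.3) is within $\zeta$ of $\Sigma_k(\beta_k-b)$ in that norm.

Let $\beta_k+u$ solve (2.3). Comparison with the feasible point $\beta_k$, and sparsity of $\beta_k$, give

$$
\|u\|_1+\Lambda\|\Sigma_ku\|_\infty\le2\sqrt{d_0}\,\|u\|+2\Lambda\zeta.
$$

The left side is at least $2(\Lambda u^T\Sigma_ku)^{1/2}\ge4\sqrt{d_0}\,\|u\|$. Thus

$$
\|u\|\le C\sqrt{d_0}\,\zeta,\qquad\|u\|_1\le Cd_0\zeta.
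$$

One repetition therefore replaces $d_0\epsilon$ by $O_P\{(d_0\epsilon)^2+d_0^2r_n^{1/2}\}$. After a number of repetitions depending only on $c_1$, we have $\epsilon=O_P(d_0r_n^{1/2})$, and so $\epsilon^2=O_P(r_n^{1/2})$. One more repetition gives $\|u\|=O_P(\sqrt{d_0r_n})$. The selection statement follows from $\|u\|_\infty\le\|u\|$.

The net in Step A has $O(n^{3K})$ points. The convex and linear programs have polynomial size, and solving them and finding the roots to accuracy $1/n$ does not affect the bounds. The total time is therefore polynomial in $n$ and $d$. ∎
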